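# Accuracy Limits of Fixed-Step Bayesian Stochastic BFGS on Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic BFGS method (S-BFGS) of Carlon, Espath, and Tempone weights each curvature pair by its precision, and a likelihood parameter $\rho$ sets the overall trust in the data. We show that $\rho$ also limits the attainable accuracy. We study the full-memory method with exact precisions and a fixed step size. The objectives are strongly convex quadratics whose curvature lies strictly inside the acceptance interval, and the gradients are unbiased with bounded variance. For large $\rho$, the worst-case median optimality gap, optimized over the step size and the iteration count, lies between constant multiples of $1/(\rho\log\rho)$ and $(\log\rho)/\rho$. The upper bound is dimension-free and assumes no bounds on the S-BFGS matrices. The lower bound rests on a planar example with condition number one, started from a suitable point and the exact inverse Hessian. For every sufficiently small step size, with probability at least $3/4$, the iterates stay forever outside a ball around the minimizer whose radius does not depend on the step size.

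## 1. Introduction

Stochastic gradient descent (SGD) with a fixed step size $\eta$ solves a smooth strongly convex problem up to an error of order $\eta$. Any tolerance can therefore be reached by reducing the step size and running longer. The same is true with a preconditioner that is chosen before the current sample and has uniformly bounded eigenvalues, above and below.

A stochastic quasi-Newton method builds its preconditioner from the samples that move its iterates. Uniform eigenvalue bounds are then a property of a feedback loop, and they can fail. We determine the cost of this failure for S-BFGS [4], in which a Bayesian model discounts each curvature pair according to its variance. In the setting described in Section 1.3, the reciprocal of the likelihood parameter acts like a second step size: it produces an error floor of its own, which reducing $\eta$ does not remove.

### 1.1. Background

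Schraudolph, Yu, and Günter [14] adapted BFGS to sampled gradients by evaluating both ends of a gradient difference on one batch. Mokhtari and Ribeiro proved convergence after regularizing the update [10] or limiting its memory [11], and pointed out that vanishing eigenvalues could otherwise halt progress. Byrd et al. [3] also obtained eigenvalue bounds from limited memory.

Irwin and Haber [7] replaced the secant equation by a penalty. Their update is algebraically that of S-BFGS, with a different rule for the weights, and they analyzed convergence to a neighborhood under bounded noise. Berglund, Zhang, and Johansson [1] derived a related update whose spectrum is controlled by choosing the penalty from the current extreme eigenvalues. Ko et al. [8] recently developed structured versions of it.

Carlon, Espath, and Tempone [4] proposed the precision weights, together with a test for accepting pairs. They proved an $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iteration bound for SGD with uniformly bounded preconditioners [4, Theorem 1] and stated that S-BFGS meets its hypotheses. However, their eigenvalue bounds [4, Corollary 1] depend on the trajectory and its length.

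Counterexamples for deterministic BFGS, such as those of Dai [5] and Diao [6], involve line searches on nonconvex functions. Closer to our subject, Reddi, Kale, and Kumar [12] showed that Adam can fail on convex stochastic problems. Zhou et al. [15] and Savarese et al. [13] traced this failure to the dependence of the preconditioner on the current sample, and removed that dependence by a delay. The S-BFGS preconditioner is already delayed, so our example needs a different mechanism.

### 1.2. Contributions

We first show that, on quadratic objectives, the precision weights keep the S-BFGS matrices well conditioned for $K$ iterations, except with probability $\mathcal O(K/\rho)$ (Theorem 1). This requires neither convex sample functions nor Lipschitz sample gradients, and it accounts for the bias caused by rejecting pairs.

Our main result is an example with an error floor (Theorem 2). It has two smooth nonconvex sample functions with mean $\frac12\|\mathbf x\|^2$, and it can be built for any batch size. For large $\rho$, a starting point depending on $\rho$, and every sufficiently small fixed step size, the optimality gap stays above a constant independent of the step size, with probability at least $3/4$. Hence the conclusion of [4, Theorem 1] does not hold for S-BFGS, whatever number of iterations is allowed.

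Together, these results determine the worst-case accuracy for large $\rho$ up to logarithmic factors (Theorem 3). We know of no earlier upper or lower bound of this kind. The upper bound adapts the bounded deterioration argument of Broyden, Dennis, and Moré [2]. The lower bound uses perturbed Lyapunov functions, a standard tool in stochastic approximation [9].

### 1.3. Problem formulation

Vectors and matrices are set in bold, and $\Delta X_k=X_{k+1}-X_k$ for any sequence. We minimize

$$F(\mathbf x)=\mathbb E[f(\mathbf x,\xi)]=\tfrac12(\mathbf x-\mathbf x^*)^\top\mathbf A(\mathbf x-\mathbf x^*),\qquad \mu\mathbf I\preceq\mathbf A\preceq L\mathbf I,\qquad\kappa=L/\mu .$$

Here $f(\cdot,\xi)$ is the average of a batch of $N$ independent sample functions. Its gradient is unbiased, with covariance of trace at most $\sigma^2$ at every point. The batches $\xi_0,\xi_1,\dots$ are independent, and $\mathbb E_k$ denotes expectation given $\xi_0,\dots,\xi_{k-1}$.

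With the indexing of [4], the iterates and curvature pairs are

$$\mathbf v_k=\nabla f(\mathbf x_k,\xi_k),\quad \mathbf x_{k+1}=\mathbf x_k-\eta\mathbf H_k\mathbf v_k,\quad \mathbf s_k=\mathbf x_k-\mathbf x_{k-1},\quad \mathbf y_k=\mathbf v_k-\nabla f(\mathbf x_{k-1},\xi_k).$$

The precision $p_k$ is the reciprocal of the trace of the covariance of $\mathbf y_k$. We write $\tau_k=\rho/p_k=\rho\,\mathbb E_k\|\mathbf y_k-\mathbf A\mathbf s_k\|^2$. A pair is accepted if $\mathbf s_k\ne\mathbf 0$ and $m\|\mathbf s_k\|^2\le\mathbf s_k^\top\mathbf y_k\le M\|\mathbf s_k\|^2$. In that case, dropping the index $k$ on the right,

$$\begin{gathered}\mathbf H_{k+1}=\mathbf H+\gamma(1+\omega\,\mathbf y^\top\mathbf H\mathbf y)\,\mathbf s\mathbf s^\top-\omega(\mathbf H\mathbf y\mathbf s^\top+\mathbf s\mathbf y^\top\mathbf H),\\ \omega=\frac1{\mathbf s^\top\mathbf y+\tau},\qquad\gamma=\frac1{\mathbf s^\top\mathbf y+\tau/2}.\end{gathered}\tag{1.1}$$

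Otherwise $\mathbf H_{k+1}=\mathbf H_k$. The update preserves positive definiteness [4, Lemma 1]. We take $\mathbf H_1=\mathbf H_0=\mathbf I/\|\mathbf A\|$ and assume $0<m<\mu\le L<M\le\infty$.

Fix $\mu,L,m,M,N$ and $\sigma,F_0>0$. Let $\mathcal Q$ be the class of all such problems and starting points, in any dimension, with $F(\mathbf x_0)\le F_0$. The *attainable accuracy* is

$$\mathcal E(\rho)=\inf_{\eta>0,\ k\ge0}\ \sup_{\mathcal Q}\ \operatorname{med}F(\mathbf x_k),\qquad \operatorname{med}X=\inf\{t:\mathbb P(X\le t)\ge\tfrac12\}.$$

## 2. Stability of the precision-weighted update

Lemma 1 treats the update without noise, and Lemma 2 bounds the effect of noise. Theorem 1 combines them. In this section, $C$ depends only on $\mu,L,m,M$.

The matrix $\mathbf G_k=\mathbf A^{1/2}\mathbf H_k\mathbf A^{1/2}$ obeys (1.1) with the pair $(\mathbf A^{1/2}\mathbf s_k,\mathbf A^{-1/2}\mathbf y_k)$. The update is unchanged if the pair is divided by a scalar and $\tau$ by its square. When $\mathbf s_k\neq\mathbf 0$, we may therefore write

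$$\|\mathbf s\|=1,\qquad\mathbf y=\mathbf s+\mathbf e,\qquad\mathbb E_k\mathbf e=\mathbf 0,\qquad\tau\ge\rho\mu\,\mathbb E_k\|\mathbf e\|^2.\tag{2.1}$$

In these variables, accepted pairs satisfy $\mathbf s^\top\mathbf y\ge m/L$. Every pair with $\|\mathbf e\|\le e_0:=\min\{1-m/\mu,\ M/L-1\}$ is accepted.

Let $\mathcal B=\{\mathbf G:\kappa^{-1}\mathbf I\preceq\mathbf G\preceq\mathbf I\}$, which contains $\mathbf G_0$. With distance measured in the Frobenius norm, define

$$\Phi(\mathbf G)=\sqrt{1+\operatorname{dist}(\mathbf G,\mathcal B)^2}-1.$$

**Lemma 1 (Noiseless update).** *Let $\mathcal T(\mathbf G)$ be the update of $\mathbf G$ with $\mathbf e=\mathbf 0$ and any $\tau\ge0$. Then $\Phi(\mathcal T(\mathbf G))\le\Phi(\mathbf G)$.*

*Proof.* Here $\gamma(1+\omega)=2\omega$, so $\mathcal T(\mathbf G)-\mathbf I=\mathcal L(\mathbf G-\mathbf I)$, where

$$\mathcal L(\mathbf X)=(\mathbf I-\omega\mathbf s\mathbf s^\top)\mathbf X(\mathbf I-\omega\mathbf s\mathbf s^\top)+\omega(\gamma-\omega)(\mathbf s^\top\mathbf X\mathbf s)\,\mathbf s\mathbf s^\top .$$

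In an orthonormal basis starting with $\mathbf s$, this map multiplies the first entry by $1-\gamma$ and the rest of the first row and column by $1-\omega$. It fixes the other entries, so $\mathcal T$ is nonexpansive. Moreover, $\mathcal L$ preserves the semidefinite order and $\mathcal L(\mathbf I)\preceq\mathbf I$. Thus $\mathcal T(\mathcal B)\subseteq\mathcal B$, and the claim follows. ∎

**Lemma 2 (Effect of noise).** *If $\|\mathbf G_k\|\le3/2$, then $\mathbb E_k\Phi(\mathbf G_{k+1})\le\Phi(\mathbf G_k)+C/\rho$.*

*Proof.* Assume $\mathbf s_k\ne\mathbf 0$, and put $t=1/(1+\tau)$ and $\mathbf D(\mathbf e)=\mathbf G_{k+1}-\mathbf G_k$. Accepted pairs have $\omega\le\gamma\le Ct$. For $\|\mathbf e\|\le e_0$, the function $\mathbf D$ and its first two derivatives are bounded by $Ct$. For $\|\mathbf e\|>e_0$, we have $\|\mathbf D(\mathbf e)\|_F\le C(t\|\mathbf e\|+t^2\|\mathbf e\|^2)$, whether or not the pair is accepted. Hence $\boldsymbol\Xi=\mathbf D(\mathbf e)-\mathbf D(\mathbf 0)$ satisfies, for all $\mathbf e$,

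$$\|\boldsymbol\Xi-\mathbf D'(\mathbf 0)\mathbf e\|_F\le Ct\|\mathbf e\|^2,\qquad\min\{\|\boldsymbol\Xi\|_F,\|\boldsymbol\Xi\|_F^2\}\le Ct^2\|\mathbf e\|^2 .$$

By (2.1), both right-hand sides have conditional mean at most $C/\rho$. In particular, $\|\mathbb E_k\boldsymbol\Xi\|_F\le C/\rho$.

Let $\mathbf X$ be $\mathcal T(\mathbf G_k)$ minus its projection onto $\mathcal B$. The function $\phi(\mathbf X)=\sqrt{1+\|\mathbf X\|_F^2}-1$ has gradient and Hessian of norm at most one. Therefore

$$\Phi(\mathbf G_{k+1})\le\phi(\mathbf X+\boldsymbol\Xi)\le\phi(\mathbf X)+\langle\nabla\phi(\mathbf X),\boldsymbol\Xi\rangle+2\min\{\|\boldsymbol\Xi\|_F,\|\boldsymbol\Xi\|_F^2\}.$$

Take expectations and apply Lemma 1. ∎

**Theorem 1 (Stability and convergence).** *For every problem in $\mathcal Q$ and every $K$, there is an event $\mathcal A_K$ of probability at least $1-CK/\rho$ on which*

$$\tfrac1{2\kappa}\mathbf I\preceq\mathbf A^{1/2}\mathbf H_k\mathbf A^{1/2}\preceq\tfrac32\mathbf I\qquad(0\le k\le K).\tag{2.2}$$

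*If $\eta\le1/2$, then*

$$\mathbb E[F(\mathbf x_K)\mathbf 1_{\mathcal A_K}]\le e^{-\eta K/(2\kappa)}F_0+\frac{9\kappa\sigma^2}{4\mu}\,\eta .$$

*Proof.* Let $T_0$ be the first $k$ with $\operatorname{dist}(\mathbf G_k,\mathcal B)>1/(2\kappa)$, and let $\mathcal A_K=\{T_0>K\}$. The bounds in (2.2) hold for $k<T_0$. Lemma 2 gives $\mathbb E\Phi(\mathbf G_{K\wedge T_0})\le CK/\rho$, and Markov's inequality bounds $\mathbb P(T_0\le K)$.

For $k<T_0$, we have $\|\mathbf I-\eta\mathbf G_k\|\le1-\eta/(2\kappa)$. Since the gradient is unbiased,

$$\mathbb E_kF(\mathbf x_{k+1})\le\Big(1-\frac\eta{2\kappa}\Big)F(\mathbf x_k)+\frac{9\eta^2\sigma^2}{8\mu}.$$

Multiply by $\mathbf 1_{\{k<T_0\}}$, take expectations, and iterate. ∎

If $\rho$ is replaced by a deterministic sequence $\rho_k$, the same proof bounds the failure probability by $C\sum_{k<K}1/\rho_k$. A sequence for which $\sum_k1/\rho_k$ is small thus gives (2.2) for all $k$ with high probability.

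## 3. A problem with an error floor

### 3.1. Construction

**Lemma 3.** *For every $N$, there is a two-point distribution such that the average $\xi$ of $N$ independent draws never vanishes and satisfies*

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad\mathbb E\xi^{-1}=0 .$$

*Proof.* Let $B$ be binomial with parameters $N$ and $\pi\in(0,1/N)$, and set $\xi=(B-N\pi)/\sqrt{N\pi(1-\pi)}$. The continuous function $\pi\mapsto\mathbb E(B-N\pi)^{-1}$ tends to $-\infty$ as $\pi\downarrow0$ and to $+\infty$ as $\pi\uparrow1/N$. Choose one of its zeros. ∎

For $N=1$, the variable $\xi$ is a random sign. Let $\mathcal X$ be its support and $R=\max_{\mathcal X}|\xi|$. Choose $\ell\in(0,1)$ so that the points of $\mathcal X\cup\{0\}$ are at least $10\ell$ apart. Fix smooth functions $\varphi_0,\varphi_1,\varphi_2$ such that:

- $\varphi_0(a)=0$ for $|a|\le2\ell$, and $\varphi_0''(a)=1$ for $|a|\ge3\ell$;
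- $\varphi_1(a)=a$ and $\varphi_2(a)=0$ for $|a|\le5\ell$;
- $\varphi_1(a)=0$ and $\varphi_2(a)=-1/\xi$ for $|a+\xi|\le\ell$, for each $\xi\in\mathcal X$.

For $\mathbf x=(a,z)$ and a small $\delta>0$, define

$$f(\mathbf x,\xi)=\tfrac12\|\mathbf x\|^2+\xi\psi(\mathbf x),\qquad\psi(a,z)=a+\delta\varphi_0(a)+\delta\varphi_1(a)z+\tfrac12\varphi_2(a)z^2.\tag{3.1}$$

We multiply $\psi$ by a fixed smooth, compactly supported function equal to one on the box $|a|\le R+3$, $|z|\le1$. Then $F=\frac12\|\mathbf x\|^2$, and the gradient noise is bounded uniformly in $\mathbf x$ and $\delta\le1$. Near the origin, $f$ is the quadratic $\frac12\|\mathbf x\|^2+\xi(a+\delta az)$. The other terms only control rare excursions of $a$.

Assume $m<1<M$ and $\eta\le1/3$, and set

$$\alpha=\frac1{1+\rho\delta^2},\quad\lambda=\frac\alpha{1+\alpha},\quad\beta=\alpha^2\delta^2,\quad n_k=1+\beta k,\quad\nu=\alpha+\delta,\quad\theta=\frac{\eta\log(1/\eta)}{\delta^2}.$$

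We start at $\mathbf x_0=(0,-\lambda\delta)$ and write $\hat z_k=z_k/(\lambda\delta)$.

Until the end of the proof of Theorem 2, $C$ and $O(\cdot)$ depend only on $N$, while $C_\alpha$ may also depend on $\alpha$. We take $\alpha$ and $\delta$ below constants depending on $N,m,M$. We take $\theta$ below a constant depending on $N$ and $\alpha$. In particular, $\eta\le\theta\delta^2$ and $\eta\le\alpha^3$. We often omit the index $k$ and write $X_+$ for $X_{k+1}$.

### 3.2. S-BFGS in scalar form

Write $\mathbf v_k=(v',v'')$ and

$$\mathbf H_k=h\begin{pmatrix}1&u\\u&u^2\end{pmatrix}+\frac1b\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

The step is

$$\Delta a=-\eta h(v'+uv''),\qquad\Delta z=u\,\Delta a-\eta v''/b.\tag{3.2}$$

Let $r=v''/\big(h(v'+uv'')\big)$, with $r=0$ if $v''=0$, and let $w_{k+1}=u_k+r_k/b_k$. Then $\mathbf s_{k+1}=\Delta a_k\,(1,w_{k+1})$. For $k\ge1$, define

$$g=b(w-u),\qquad q=-b\,\Delta u,\qquad\tilde u=(1-\lambda)u+\lambda w .$$

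These definitions give

$$g_+=\frac{b_+}b(r+q),\qquad b\,\Delta\tilde u=\lambda(r-g)-(1-\lambda)q.\tag{3.3}$$

For an accepted pair, rescale $\mathbf s,\mathbf y,\tau$ so that $\mathbf s=(1,w)$. Let $c=\mathbf s^\top\mathbf y$, and let $y$ be the second component of $\mathbf y$.

**Proposition 1.** *For an accepted pair,*

$$\Delta h=\gamma(1-ch)+2\omega(1-\gamma c)\frac{yhg}b+\gamma\omega\frac{y^2}b\Big(1+\frac{hg^2}b\Big),\tag{3.4}$$

$$h_+q=\omega\Big(y-chg+\frac{yhg^2}b\Big)-g\,\Delta h,\tag{3.5}$$

$$\Delta b=\frac J{1-J/b},\qquad J=h_+(g+q)^2-hg^2.\tag{3.6}$$

*Proof.* Use the basis $(1,0)$, $(-w,1)$. Its inner products with $\mathbf s$ are $1$ and $0$, and $\mathbf y$ has coordinates $(c,y)$ in it. The bilinear form of $\mathbf H$ has entries $h$, $-hg/b$, and $1/b+hg^2/b^2$. That of $\mathbf H_+$ has entries $h_+$, $-h_+(g+q)/b$, and $1/b_++h_+(g+q)^2/b^2$. Evaluate (1.1) on the three pairs of basis vectors and use $2\omega-\gamma\omega c=\gamma$. ∎

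The following picture motivates the estimates but is not used in them. Curvature noise increases $b$ by about $\beta$ per iteration. Each sample displaces $a$ by about $-\eta\xi$ and tilts $\tilde u$ by about $-\lambda\delta\xi/b$. The displacement lasts about $1/\eta$ iterations, and once $b$ is large the tilt lasts longer. The covariance of $u$ and $a$ is then of order $\lambda\delta/b$, regardless of $\eta$. Since the mean of $\Delta z$ is about $-\eta(ua+z/b)$, the equilibrium of $z$ is of order $-\lambda\delta$.

### 3.3. One-step estimates

Let $T$ be the first $k\ge1$ at which one of the conditions

$$|u_k|\le C_u\delta,\qquad n_k/2\le b_k\le2n_k,\qquad-20\le\hat z_k\le-\tfrac12\tag{3.7}$$

fails. The constant $C_u\ge4$ is chosen in the next proof. An iteration is *inner* if $|a_k|\le\ell$, and *outer* otherwise.

**Lemma 4 (Pathwise bounds).** *For $1\le k<T$, the pair is accepted unless $\mathbf s_k=\mathbf 0$, which can occur only at an outer iteration. Moreover,*

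$$|a|,|a_+|\le R+2,\qquad|\Delta a|\le C\eta,\qquad|h-1|\le C\delta,$$

$$|r|+|g|\le C\delta(\alpha+|a|),\qquad|q|+|\Delta h|\le C\alpha\delta,\qquad|J|+|\Delta b|\le C\alpha\delta^2(\alpha+|a|).$$

*If $|u|\ge C_u\delta/2$, then $u\,\mathbb E_k\Delta u\le0$, and at an inner iteration also $u\,\Delta u\le0$.*

*Proof.* Assume inductively that $|a_k|\le R+2$, $|\Delta a_{k-1}|\le\ell$, $|g_k|\le C_g\delta$, and $|h_k-1|\le C_h\delta\le1/2$. The constants are chosen in the order $C_g,C_u,C_h$.

By (3.1), $v'=a+\xi+O(\delta)$ and $|v''|\le C\delta(\alpha+|a|)$. If $|a+\xi|\le\ell$, then $v''=0$. Otherwise $|v'+uv''|\ge\ell/2$. Thus $r$ is well defined, and

$$|r|\le C\delta(\alpha+|a|)\le C_r\delta,$$

where $C_r$ is independent of $C_g,C_u,C_h$. Set $C_g=2(C_r+1)$ and $C_u=2(R+C_g+1)$. The increment $\Delta a$ is $O(\eta)$ and points toward zero when $|a|\ge R+1$, so $|a_+|\le R+2$. These estimates also hold at $k=0$, and $g_1=r_0$ starts the induction.

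If $\mathbf s_k=\mathbf 0$, then $|a_{k-1}+\xi_{k-1}|\le\ell$. Iteration $k$ is then outer, and $q=\Delta h=J=\Delta b=0$.

Otherwise, the rescaled pair is $\mathbf y=\mathbf s+\xi\mathbf j$, where $\mathbf j$ is the average of $\nabla^2\psi$ along the step, applied to $(1,w)$. Since $w,z=O(\delta)$, we have $\|\mathbf j\|\le C\delta$. Thus $c=1+O(\delta)$, and the pair is accepted. If $|a|\le4\ell$, the second component of $\mathbf j$ is $\delta$. If $|a|>4\ell$, its first component is $\delta+O(\delta^2)$. In both cases $\tau=\rho\|\mathbf j\|^2\ge\rho\delta^2/4$, so

$$\bar\omega:=\frac1{1+\tau}\le4\alpha,\qquad\omega=\bar\omega(1+O(\delta)),\qquad\omega\le\gamma\le3\bar\omega .$$

Equation (3.4) gives $h_+-1=(1-\gamma c)(h-1)+O(\gamma c\,\delta)$, with an implied constant independent of $C_h$. Choosing $C_h$ larger than that constant preserves the bound on $h$. It follows that $\Delta h=O(\bar\omega\delta)$, and (3.5) gives

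$$q=\bar\omega\big(y-g+O(\delta^2)\big).\tag{3.8}$$

In all cases, therefore, $|q|\le C\alpha\delta\le\delta$ and $b_+\le2b$. By (3.3), $|g_+|\le2(|r|+|q|)$. This is at most $C_g\delta$, and also at most $C\delta(\alpha+|a_+|)$. The induction is complete, and (3.6) gives the bounds on $J$ and $\Delta b$.

Finally, $\bar\omega$ does not depend on $\xi_k$, and $\mathbb E_ky=w$. At an inner iteration, $y=w+\delta\xi$. Since $|w-g-u|\le|g|$, the last claim follows from (3.8) and the choice of $C_u$. ∎

Define

$$\Gamma=\tilde u^2+(h-1)^2,\qquad Q=n\tilde u^2+(h-1)^2,\qquad U=a^2+\frac{a^4}{\alpha^2},\qquad S=U+\frac\Gamma{\delta^2}.$$

Before time $T$, the identity $u=\tilde u-\lambda g/b$ implies

$$u^2z^2\le C\min\{\alpha^2\delta^4,\ \delta^2(\Gamma+1/n)\}.\tag{3.9}$$

**Lemma 5 (Motion of the tilt).** *For $1\le k<T$,*

$$q=\alpha(\delta\xi+\tilde u-g-\delta e),\qquad b\,\Delta\tilde u=\lambda(r-\delta\xi-\tilde u+\delta e),\tag{3.10}$$

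$$b\,\mathbb E_k\Delta\tilde u=\lambda(\delta a-\tilde u+\delta\bar e),\tag{3.11}$$

*where, with $\chi=\sqrt\Gamma+(\alpha+|a|)/n$, the errors satisfy*

$$|e|\le C(\chi+a^2),\qquad|\bar e|\le C(\chi+a^2+\nu|a|).$$

*Proof.* Define $e$ by the first identity in (3.10), and $\bar e$ by (3.11). The second identity in (3.10) follows from (3.3), because $(1-\lambda)\alpha=\lambda$. At an outer iteration, Lemma 4 gives $|e|+|\bar e|\le C\le Ca^2$.

At an inner iteration, the preceding step lies in the region where $\psi=a+\delta az$. Thus

$$y=w+\delta\xi,\qquad c=1+w^2+2\delta\xi w,\qquad\tau=(1/\alpha-1)(1+w^2).$$

Hence $c-1$ and $\omega/\alpha-1$ are $O(\delta|w|)$, and $\alpha\le\gamma c\le1$. Also, $|w-\tilde u|\le C\delta(\alpha+|a|)/n$. Equation (3.4) now gives

$$h_+-1=(1-\gamma c)(h-1)+O\Big(\alpha\delta\Big(|\tilde u|+\frac{\alpha+|a|}n\Big)\Big).\tag{3.12}$$

The quantities $c-1$, $\omega/\alpha-1$, $h-1$, $\Delta h/\alpha$, and $g^2/b$ are therefore all $O(\chi)$. By (3.5), $q=\alpha(y-g)+O(\alpha\delta\chi)$, which proves $|e|\le C\chi$.

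To estimate $\mathbb E_kr$, put $t=1+\delta z+\delta ua=1+O(\delta^2)$. Then

$$hr=\frac{z+\delta\xi a}{\xi t+a+uz}=\frac{z+\delta\xi a}{\xi t}+O\big(\delta(\alpha+|a|)\,|a+uz|\big).$$

Since $\mathbb E\xi^{-1}=0$ and $|uz|\le C\chi$, we obtain $\mathbb E_kr=\delta a+O\big(\delta(\chi+a^2+\nu|a|)\big)$. Taking expectations in (3.10) proves the bound on $\bar e$. ∎

**Lemma 6 (Dissipation).** *For $1\le k<T$, we have $|\Delta Q|\le C\alpha\delta^2$ and*

$$\mathbb E_k\Delta(a^2)\le\eta\,(-a^2+2\eta+Cu^2z^2),\tag{3.13}$$

$$\mathbb E_k\Delta U\le\eta\,(-U/2+C\eta+Cu^2z^2),\tag{3.14}$$

$$\mathbb E_k\Delta Q\le-\alpha\Gamma/C+C\alpha\delta^2(a^2+\alpha/n).\tag{3.15}$$

*Proof.* We have $\mathbb E_k\Delta a=-\eta h(a+uz)$ and $\mathbb E_k(\Delta a)^2\le\eta^2(2+a^2)$. Young's inequality gives (3.13), and likewise

$$\mathbb E_k\Delta(a^4)\le-\eta a^4+C\big(\eta u^4z^4+\eta^2a^2+\eta^4\big).$$

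Together with $\eta\le\alpha^3$ and (3.9), these imply (3.14).

By (3.3) and Lemma 4, $|\Delta\tilde u|\le C\alpha\delta/n$. This and the bound on $\Delta h$ give $|\Delta Q|\le C\alpha\delta^2$. By (3.11),

$$\mathbb E_k\Delta(\tilde u^2)\le\frac\lambda b\big(-\tilde u^2+2\delta^2a^2+2\delta^2\bar e^2\big)+\frac{C\alpha^2\delta^2}{n^2},\qquad\bar e^2\le C\Big(\Gamma+a^2+\frac\alpha n\Big).$$

Next, $|h_+-1|\le(1-\alpha)|h-1|+C\alpha\delta(|\tilde u|+|a|+\alpha/n)$. This follows from (3.12) at inner iterations and from Lemma 4 at outer ones. By convexity,

$$\Delta\big((h-1)^2\big)\le-\alpha(h-1)^2+C\alpha\delta^2(\tilde u^2+a^2+\alpha/n).$$

Now use $\Delta(n\tilde u^2)=n_+\Delta(\tilde u^2)+\beta\tilde u^2$ and $n/2\le b\le2n$. For small $\delta$, the terms of order $\alpha\delta^2\Gamma$ are absorbed, and (3.15) follows. ∎

The next lemma identifies the bias. It concerns two corrected versions of $\hat z$,

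$$Z^\pm=\frac1{\lambda\delta}\Big(z-\tilde ua\pm\frac{\tilde u^2}{2\delta}\Big).$$

**Lemma 7 (Biased drift).** *If $1\le k<T$ and $n_k\ge1/\eta$, then $|\Delta Z^\pm|\le C/n$ and*

$$\mathbb E_k\Delta Z^+\le-\frac\eta b(\hat z+1)+\frac{C\nu(S+\eta)}n,$$

$$\mathbb E_k\Delta Z^-\ge-\frac\eta b(\hat z+1)-\frac{4a^2}n-\frac{C\nu(S+\eta)}n .$$

*Proof.* By (3.2),

$$b\,\Delta(z-\tilde ua)=-\lambda g\,\Delta a-\eta v''-a\,b\Delta\tilde u-\Delta a\;b\Delta\tilde u .$$

Each term is $O(\alpha\delta)$, and so is $b\,\Delta(\tilde u^2)/\delta$. This bounds the increments.

The first term has conditional mean $O(\lambda\delta\eta(\alpha+|a|))$, and the second has conditional mean $-\eta z$. The mean of the third is given by (3.11). For the fourth, (3.2) and (3.10) give

$$\Delta a=-\eta\big(\xi+O(\nu+|a|)\big),\qquad b\Delta\tilde u=-\lambda\delta\big(\xi+O(\nu+|a|+|\tilde u|/\delta)\big).$$

The error terms are bounded, so the product has conditional mean $\lambda\delta\eta\,(1+O(\nu+\sqrt S))$. Finally, with $t=\tilde u/\delta$,

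$$\frac{b\,\mathbb E_k\Delta(\tilde u^2)}{2\lambda\delta^2}=t(a-t+\bar e)+O(\alpha/n).$$

Adding these contributions and using $1/n\le\eta$ yields

$$b\,\mathbb E_k\Delta Z^\pm=-\eta(\hat z+1)-(a\mp t)(a-t+\bar e)+O\big(\eta(\nu+\sqrt S)\big).$$

Completing squares gives

$$-(a-t)(a-t+\bar e)\le\bar e^2/4,\qquad-(a+t)(a-t+\bar e)\ge-2a^2-\bar e^2/2 .$$

Since $\Gamma\le\delta^2S$ and $a^4\le\alpha^2S$, Lemma 5 gives $\bar e^2\le C\nu(S+\eta)$. Also, $\eta\sqrt S\le\alpha\eta+\eta S/\alpha\le\nu(S+\eta)$. Dividing by $b\ge n/2$ finishes the proof. ∎

## 4. Error floor and accuracy analysis

Lemmas 8 and 9 show that the conditions (3.7) persist forever with high probability. Theorem 2 then gives the error floor, and Theorem 3 combines it with Theorem 1.

All processes in the two lemmas are stopped at $T$. The *martingale part* of $X$ is the sum of the increments $\Delta X_k-\mathbb E_k\Delta X_k$. We use two elementary facts.

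First, let $\mathcal M$ be a martingale with $\mathcal M_1=0$. Summation by parts and Doob's $L^2$ inequality give

$$\mathbb E\sup_k\frac{\mathcal M_k^2}{n_k^2}\le16\sum_{k\ge1}\frac{\mathbb E(\Delta\mathcal M_k)^2}{n_k^2},\qquad\text{where}\quad\sum_{k\ge1}\frac1{n_k^2}\le\frac1\beta.\tag{4.1}$$

Second, suppose that for $k\ge k_0$ we have $\Delta X_k\le j$, with $j\ge0$, and that $\Delta X_k\le\Delta\mathcal M_k$ whenever $X_k>l$. Considering the last index at which $X_k\le l$ gives

$$\sup_{k\ge k_0}X_k\le\max\{X_{k_0},\,l+j\}+2\sup_k|\mathcal M_k|.\tag{4.2}$$

**Lemma 8 (Decay of one eigenvalue).** *With probability at least $1-C(\delta+\theta)$, the first two conditions in (3.7) hold for all finite $k\le T$.*

*Proof.* By (3.13), (3.9), and $a_1=O(\eta)$,

$$\mathbb E[a_k^2\mathbf 1_{\{k<T\}}]\le C(\eta+\alpha^2\delta^4).\tag{4.3}$$

Let $\mathcal M^u$ be the sum of $\Delta u-\mathbb E_k\Delta u$ over the outer iterations only. Its increments are $O(\alpha\delta/n)$. By (4.3) and the inequalities of Chebyshev and Doob,

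$$\mathbb E\sup_k(\mathcal M^u_k)^2\le C(\eta+\alpha^2\delta^4)\le C\delta^2(\theta+\delta).$$

Thus $\sup|\mathcal M^u|\le\delta/4$, except with probability $C(\theta+\delta)$. The last claim of Lemma 4 allows us to apply (4.2) to $\pm u$. On this event, $|u|\le C_u\delta/2+C\alpha\delta+\delta/2\le C_u\delta$.

For $b$, write $q=\alpha\delta(\xi+q')$. By (3.10), $|q'|\le C(\nu+|a|+|\tilde u|/\delta)\le C$. By (3.6) and Lemma 4,

$$\Delta b=2gq+q^2+O\big(\alpha\delta^3(\alpha+|a|)\big).$$

Since $g$ does not depend on $\xi_k$ and $|g|\le C\delta(\alpha+|a|)$, it follows that

$$|\mathbb E_k\Delta b-\beta|\le C\beta\big(\nu+\sqrt{S'}\big),\qquad S'=a^2/\alpha^2+\Gamma/\delta^2.\tag{4.4}$$

Let $P'=a^2/(\alpha^2\eta)+Q/(\alpha\delta^2)$. Lemma 6 gives $\mathbb E_k\Delta P'\le-S'/C+C\nu$. Also $P'_1\le C\nu$, because $h_1=1$ and $\tilde u_1=\lambda r_0=O(\alpha^2\delta)$. If $\mathcal M'$ is the martingale part of $P'$, then

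$$\beta\sum_{i<k}S'_i\le C\nu n_k+C\beta|\mathcal M'_k|.\tag{4.5}$$

Since $|\Delta P'|\le C(1+|a|/\alpha^2)$, estimate (4.3) gives $\mathbb E(\Delta\mathcal M')^2\le C/\alpha^2$. The martingale part $\mathcal M^b$ of $b$ has increments $O(\alpha\delta^2)$. By (4.1), both $\sup_k\beta|\mathcal M'_k|/n_k$ and $\sup_k|\mathcal M^b_k|/n_k$ have second moment at most $C\delta^2$. Both are at most $\sqrt\delta$, except with probability $C\delta$.

On this event, sum (4.4) and apply Cauchy–Schwarz and (4.5). The result is $|b_k-n_k|\le C\nu^{1/4}n_k\le n_k/2$. ∎

**Lemma 9 (Confinement away from the minimizer).** *With probability at least $1-C_\alpha\theta^{1/4}$, the third condition in (3.7) holds for all finite $k\le T$.*

*Proof.* Let $k_*$ be the first index with $n_k\ge1/(\eta\sqrt\theta)$. Then $n_{k_*-1}\ge1/\eta$. Since $\eta\le\theta\delta^2$, we also have $\log n_{k_*}\le C\log(1/\eta)$. Hence

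$$\eta^2k_*\le C_\alpha\sqrt\theta,\qquad\eta\sum_{1\le k<k_*}\frac1{n_k}\le C_\alpha\theta,\qquad\sum_{k\ge k_*}\frac1{n_k^2}\le C_\alpha\theta.\tag{4.6}$$

Let $P=U/\eta+Q/(C_1\alpha\delta^2)$. Choose $C_1\ge1$ so large that the term $a^2$ from (3.15) is absorbed by the term $-U/2$ from (3.14). For small $\delta$, estimate (3.9) then gives

$$\mathbb E_k\Delta P\le-S/C+C(\eta+1/n),\qquad|\Delta P|\le C_\alpha,\qquad P_1\le C.\tag{4.7}$$

*Iterations before $k_*$.* Summing (4.7) and using (4.6) gives

$$\eta\,\mathbb E\Big[P_{k_*\wedge T}+\sum_{1\le k<k_*\wedge T}(S_k+1/n_k)\Big]\le C_\alpha\sqrt\theta.\tag{4.8}$$

By (3.2), $\mathbb E_k\Delta z=-\eta hu(a+uz)-\eta z/b$. Thus $|\mathbb E_k\Delta\hat z|\le C_\alpha\eta(S+1/n)$. Also, $|\Delta\hat z|\le C_\alpha\eta$ and $\hat z_1=-1+\eta$. We bound the drift by (4.8), and the martingale part by Doob's inequality and (4.6), to obtain

$$\mathbb E\max_{k\le k_*\wedge T}|\hat z_k+1|\le C_\alpha\theta^{1/4}.\tag{4.9}$$

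*Iterations from $k_*$ onward.* Suprema now range over $k_*\le k\le T$ and are zero if this range is empty. Martingale parts start at $k_*$. Set

$$V_k=\frac{P_k}{n_{k-1}},\qquad Y_k=\frac{a_k^2}{\eta\,n_{k-1}},\qquad\text{so that}\quad Y\le V\le\frac{2S}\alpha .$$

We have $\Delta V\le\Delta P/n$ and $\Delta Y\le\Delta(a^2)/(\eta n)$. By (4.7), (3.13), and (3.9),

$$\mathbb E_k\Delta V\le\frac{-S/C+C\eta}n,\qquad\mathbb E_k\Delta Y\le\frac{-a^2+2\eta+C\nu(S+\eta)}n.\tag{4.10}$$

The upward jumps and the martingale increments of $V$ and $Y$ are at most $C_\alpha/n$ in size. The drift of $V$ is nonpositive whenever $V>C_\alpha\eta$. Thus (4.2), (4.6), and (4.8) imply

$$\mathbb E\sup V\le C_\alpha\sqrt\theta.\tag{4.11}$$

For a sufficiently large constant $C_2$, define

$$W^+=Z^++C_2\nu V,\qquad W^-=Z^--4Y-C_2\nu V .$$

Lemma 7 and (4.10) give

$$\mathbb E_k\Delta W^+\le-\frac\eta b(\hat z+1)+\frac{C\nu\eta}n,\qquad\mathbb E_k\Delta W^-\ge-\frac\eta b(\hat z+1)-\frac{(8+C\nu)\eta}n .$$

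Since $b\le2n$ and $\nu$ is small, the first drift is nonpositive when $\hat z\ge-3/4$. The second is nonnegative when $\hat z\le-19$.

Because $\tilde u^2\le C_1\alpha\delta^2V$, we have $|W^\pm-\hat z|\le C_\alpha(\sqrt V+V)$. The martingale parts $\mathcal M^\pm$ of $W^\pm$ have increments at most $C_\alpha/n$ in size. By (4.6), (4.9), and (4.11), except with probability $C_\alpha\theta^{1/4}$, the quantities

$$\max_{k\le k_*\wedge T}|\hat z_k+1|,\qquad\sup|W^\pm-\hat z|,\qquad\sup|\mathcal M^\pm|$$

are all at most $1/50$. The upward jumps of $W^+$ and $-W^-$ are at most $C_\alpha\eta\le1/50$.

On this event, apply (4.2) to $W^+$ with $l=-3/4+1/50$, and to $-W^-$ with $l=19+1/50$. This gives $-19.1\le\hat z_k\le-0.65$ for all finite $k\le T$. ∎

**Theorem 2 (Error floor).** *Fix $N$ and $0<m<1<M\le\infty$. There are constants $\alpha_0\in(0,1)$ and $\delta_0>0$, and a positive function $\theta_0$ on $(0,\alpha_0]$, with the following property. Suppose that*

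$$0<\delta\le\delta_0,\qquad\alpha=\frac1{1+\rho\delta^2}\le\alpha_0,\qquad0<\eta\le\tfrac13,\qquad\eta\log(1/\eta)\le\theta_0(\alpha)\,\delta^2 .$$

*Run S-BFGS on (3.1) from $\mathbf x_0=(0,-\lambda\delta)$ and $\mathbf H_0=\mathbf I$. With probability at least $3/4$, every pair with $\mathbf s_k\ne\mathbf 0$ is accepted and, for all $k\ge0$,*

$$F(\mathbf x_k)-F(\mathbf x^*)\ge\frac{\delta^2}{32(1+\rho\delta^2)^2},\qquad\|\mathbf H_k\|\le4,\qquad\frac1{16n_k}\le\lambda_{\min}(\mathbf H_k)\le\frac2{n_k}.$$

*Proof.* Choose the constants so that the exceptional probabilities in Lemmas 8 and 9 sum to at most $1/4$. Outside the exceptional events, a finite $T$ would itself satisfy (3.7), so $T=\infty$.

Then $F(\mathbf x_k)\ge z_k^2/2\ge\lambda^2\delta^2/8\ge\alpha^2\delta^2/32$. Lemma 4 gives the acceptance of the pairs and $\|\mathbf H_k\|\le h(1+u^2)+1/b\le4$. Testing $\mathbf H_k$ on $(-u,1)$ gives $\lambda_{\min}\le1/b$. Finally, $\det\mathbf H_k=h/b$ gives $\lambda_{\min}\ge h/(4b)$. ∎

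For a fixed $\delta$, the same sample functions give an error floor for every sufficiently large $\rho$, and only the starting point changes. On the event of the theorem, $\sum_k\eta\,\lambda_{\min}(\mathbf H_k)=\infty$. The floor is therefore caused by the bias in Lemma 7, and not by a finite total step length.

The example can be rescaled. Running S-BFGS on $\mu l^2f(\mathbf x/l,\xi)$ with parameters $(\rho,m,M)$ is equivalent to running it on $f$ with $(\rho\mu,m/\mu,M/\mu)$, and optimality gaps are multiplied by $\mu l^2$. In particular, if $M=\infty$, every choice of $\rho>0$ and $m>0$ has an error floor on a problem with sufficiently large $\mu$.

**Theorem 3 (Attainable accuracy).** *There are constants $C$ and $\rho_0$, depending only on the parameters of $\mathcal Q$, such that for all $\rho\ge\rho_0$,*

$$\frac1{C\rho\log\rho}\le\mathcal E(\rho)\le\frac{C\log\rho}\rho .$$

*Proof.* For the upper bound, apply Theorem 1 with $K=\lfloor\rho/C'\rfloor$, where $C'$ is large enough that $\mathbb P(\mathcal A_K)\ge3/4$. Take $\eta=2\kappa(\log K)/K$. Then $\mathbb E[F(\mathbf x_K)\mathbf 1_{\mathcal A_K}]\le C(\log\rho)/\rho$, and Markov's inequality bounds the median.

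For the lower bound, we use two problems with $\mathbf A=\mathbf I$. Their variances and initial gaps are bounded independently of $\rho$. The rescaling above, with a small fixed $l$, places them in $\mathcal Q$ and changes only the constants.

Choose $\delta^2=(1/\alpha_0-1)/\rho$, so that $\alpha=\alpha_0$. For a large constant $C''$ and large $\rho$, every $\eta\le1/(C''\rho\log\rho)$ satisfies the hypotheses of Theorem 2. For these step sizes, the median gap is at least $\alpha_0^2\delta^2/32\ge1/(C\rho)$ at every iteration.

For larger $\eta$, take the scalar problem $f(x,\xi)=x^2/2+\xi x$, with $\xi$ standard normal and $x_0=1$. Here $y_k=s_k$, so $H_k=1$ and $x_k$ is Gaussian. The recursion

$$\mathbb Ex_{k+1}^2=(1-\eta)^2\,\mathbb Ex_k^2+\eta^2$$

gives $\mathbb Ex_k^2\ge\min\{1,\eta/2\}$ by induction. Every Gaussian variable $X$, possibly degenerate, satisfies

$$\operatorname{med}X^2\ge\max\{(\mathbb EX)^2,\ 0.45\operatorname{Var}X\}\ge\mathbb EX^2/4 .$$

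The median gap is thus at least $1/(C\rho\log\rho)$ at every iteration. ∎

Since the gap is nonnegative, the lower bound also holds for its expectation. The choice $\alpha=\alpha_0$ further shows that the time scale in Theorem 1 has the right order. In that case $\beta$ is of order $1/\rho$, and Theorem 2 shows that (2.2) fails after $\mathcal O(\rho)$ iterations with probability at least $3/4$.

## 5. Conclusion

For large $\rho$, the worst-case accuracy of fixed-step S-BFGS on quadratic objectives is $1/\rho$, up to logarithmic factors. The precision weights protect the preconditioner for a number of iterations proportional to $\rho$. After that, one eigenvalue can decay, and the correlation between gradient noise and curvature noise can hold the iterates away from the minimizer. In this regime, $\rho$ must be chosen with the target accuracy in mind, just as the step size is.

A factor of $\log^2\rho$ separates the two bounds. The results concern the full-memory method with the exact precisions defined in [4]. They do not cover precisions estimated from the batch or the limited-memory method, and they leave open the worst case when $\rho\mu$ is small.

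## References

[1] E. Berglund, J. Zhang, and M. Johansson, *Soft quasi-Newton: Guaranteed positive definiteness by relaxing the secant constraint*, arXiv:2403.02448, 2024.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[3] R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, *A stochastic quasi-Newton method for large-scale optimization*, SIAM J. Optim., 26 (2016), pp. 1008–1031.

[4] A. Carlon, L. Espath, and R. Tempone, *Efficient stochastic BFGS methods inspired by Bayesian principles*, arXiv:2507.07729, 2025.

[5] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[6] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[7] B. Irwin and E. Haber, *Secant penalized BFGS: A noise robust quasi-Newton method via penalizing the secant condition*, arXiv:2010.01275, 2020.

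[8] J. Ko, T. Parshakova, D. Cai, and R. M. Gower, *SoftServe: A scalable quasi-Newton method for deep learning*, arXiv:2610.02182, 2026.

[9] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[10] A. Mokhtari and A. Ribeiro, *RES: Regularized stochastic BFGS algorithm*, arXiv:1401.7625, 2014.

[11] A. Mokhtari and A. Ribeiro, *Global convergence of online limited memory BFGS*, J. Mach. Learn. Res., 16 (2015), pp. 3151–3181.

[12] S. J. Reddi, S. Kale, and S. Kumar, *On the convergence of Adam and beyond*, ICLR, 2018.

[13] P. Savarese, D. McAllester, S. Babu, and M. Maire, *Domain-independent dominance of adaptive methods*, arXiv:1912.01823, 2019.

[14] N. N. Schraudolph, J. Yu, and S. Günter, *A stochastic quasi-Newton method for online convex optimization*, AISTATS, 2007.

[15] Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, and Y. Yu, *AdaShift: Decorrelation and convergence of adaptive learning rate methods*, arXiv:1810.00143, 2018.
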